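# The rank of trace norm minimizers without consistency conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares regression penalized by the trace norm recovers the rank of a matrix only under an irrepresentable condition, which correlated inputs may violate. In this paper, we determine by how much the rank can be overestimated when no such condition holds, for bilinear regression on two independent attribute vectors. Suppose that the true rank is $r$ and that the two second moment matrices have condition numbers $\kappa_x$ and $\kappa_y$. The largest possible rank on the noiseless regularization path is then exactly $rJ$, where $J$ is given by complete elliptic integrals and is asymptotic to $\log\kappa_x\log\kappa_y/(2\pi^2)$. For unstructured designs with the same conditioning, the factor is about $\kappa_x\kappa_y/4$. We also prove a version that tolerates noise and singular designs. It gives rank $O(r\log^2 n)$ from $n$ observations with no irrepresentable, isometry or restricted eigenvalue condition, and it applies to matrix completion under product sampling.

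## 1. Introduction

The trace norm is used as a penalty because it is expected to return matrices of low rank (Fazel et al., 2001; Srebro et al., 2005). That rank is the number of features the estimator learns, and it governs the cost of computing and storing the solution. Yet much more is known about the error of the estimator than about its rank.

Bach (2008) showed that, in fixed dimension, joint recovery of a matrix and its rank is governed by a matrix $\Lambda$ built from the design and the true singular vectors. The condition $\|\Lambda\|_2<1$ is sufficient and $\|\Lambda\|_2\le1$ is necessary. Lee et al. (2015) and Vaiter et al. (2018) extended this analysis under conditions of the same kind. For noisy completion of incoherent, well-conditioned matrices under uniform sampling, Chen et al. (2020) showed that the estimate is extremely close to a matrix of the true rank.

Less is known outside such favorable cases. Bunea et al. (2011) observed that the rank is overestimated in multivariate regression. Fadili et al. (2018) bounded the asymptotic rank by the number of unit singular values of a dual certificate, which leaves open how large that number is. The closest result to ours is due to McRae (2024): if the true rank is $r$, and the restricted isometry constant and the relative noise level sum to at most $1/16$, then the estimate has rank at most $1.1\,r$. McRae asks for rank bounds under weaker assumptions, mentioning rank-one measurements in particular.

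In this paper, we study the collaborative filtering model of Bach (2008), in which the response is a bilinear function of two independent attribute vectors. In this model the isometry assumption above forces $\kappa_x\kappa_y\le17/15$. We allow arbitrary correlations within each vector, and show that the trace norm still overestimates the rank by at most a product of two logarithms. In Section 4, we compute the worst case exactly, and give a robust bound that involves no condition number. In Section 5, we derive finite-sample results in any dimension. In Section 6, we deduce that a factorization of logarithmic excess width has no spurious local minima.

The mechanism is that the optimality conditions make a product of three positive definite matrices equal to $-I$ up to a term of rank $r$. This identity is a Sylvester equation with separated spectra. Solutions of such equations have rapidly decaying singular values, at a rate given by Zolotarev's rational functions, and we take this tool from Beckermann and Townsend (2017). It is normally used to bound a numerical rank. Here it bounds the size of the matrices in the equation, which is the exact rank of the estimate.

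## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. We set $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\operatorname{cond}X=\|X\|_2\|X^{-1}\|_2$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Bold letters denote population quantities, and logarithms are natural.

Let $\mathrm K(t)=\int_0^{\pi/2}(1-t^2\sin^2\phi)^{-1/2}d\phi$. For $\kappa>1$ define

$$m(\kappa)=\frac{\mathrm K\big(\sqrt{1-1/\kappa}\big)}{\mathrm K\big(1/\sqrt\kappa\big)},$$

and put $m(1)=0$. The function $m$ is continuous and strictly increasing, and $\log\kappa\le\pi\,m(\kappa)\le\log(16\kappa)$. Our main constant is

$$J(\kappa_x,\kappa_y)=\max\Big\{1,\ \Big\lceil \tfrac12\,m(\kappa_x)\,m(\kappa_y)\Big\rceil\Big\}\ \le\ 1+\frac{\log(16\kappa_x)\log(16\kappa_y)}{2\pi^2}.$$

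## 3. Trace norm minimization with independent attributes

Given observations $(x_i,y_i,z_i)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$ and $\lambda>0$, let $\hat W$ be any solution of

$$\min_{W\in\mathbb R^{p\times q}} f(W)+\lambda\|W\|_*,\qquad f(W)=\frac1{2n}\sum_{i=1}^n(z_i-x_i^\top Wy_i)^2. \tag{1}$$

The population loss is $\mathbf f(W)=\frac12\mathbb E(z-x^\top Wy)^2$. Put $\Sigma_x=\mathbb E\,xx^\top$, $\Sigma_y=\mathbb E\,yy^\top$ and $\mathbf C=\mathbb E\,z\,xy^\top$. When $x$ and $y$ are independent,

$$\nabla\mathbf f(W)=\Sigma_xW\Sigma_y-\mathbf C .$$

We write $|D|_\Sigma=\|\Sigma_x^{1/2}D\Sigma_y^{1/2}\|_F$ for the prediction norm, and $N(t)$ for the number of singular values of $\mathbf C$ that exceed $t$.

### 3.1 Special cases

**Collaborative filtering with attributes.** Here $x$ describes a user and $y$ an item (Abernethy et al., 2009). With kernel features, the matrices $\Sigma_x$ and $\Sigma_y$ are arbitrarily ill-conditioned.

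**Complete tables.** If every user is observed with every item, the empirical distribution of $(x,y)$ is itself a product. Statements about $\mathbf f$ then apply directly to $f$, with empirical moments. Multivariate regression is the case where $y$ runs over the canonical basis.

**Matrix completion.** Here $x$ and $y$ are independent random vectors of the canonical bases. The matrices $\Sigma_x$ and $\Sigma_y$ are diagonal and contain the row and column probabilities.

### 3.2 Assumptions

**(A1)** The vectors $x$ and $y$ are independent, and the pairs $(x_i,y_i)$ are sampled in one of two ways. Either they are i.i.d., and we set $\zeta_n^2=1/n$. Or $n_x$ copies of $x$ and $n_y$ copies of $y$ are drawn independently, a uniformly random set of $n$ of the $n_xn_y$ pairs is observed, and we set $\zeta_n^2=1/n+1/n_x+1/n_y$.

**(A2)** We have $z_i=x_i^\top\mathbf Wy_i+\varepsilon_i$, where $\mathbf W$ has rank $r\ge1$. Given the attributes, the $\varepsilon_i$ are independent and centered, with variance at most $\sigma^2$. We set $R=\|\mathbf W\|_*$.

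The two sampling schemes come from Bach (2008), but we do not require $\Sigma_x$ and $\Sigma_y$ to be invertible. Under (A2), $\mathbf C=\Sigma_x\mathbf W\Sigma_y$, and $\mathbf f(W)=\frac12|W-\mathbf W|_\Sigma^2$ up to a constant.

### 3.3 Optimality conditions

Let $f$ be any differentiable function, and let $W=U\operatorname{Diag}(s)V^\top$ be a singular value decomposition with $k=\operatorname{rank}W$ strictly positive singular values. We call $W$ *stationary* for $f$ if

$$\nabla f(W)\,V=-\lambda U,\qquad \nabla f(W)^\top U=-\lambda V. \tag{2}$$

For convex $f$, the minimizers of $f+\lambda\|\cdot\|_*$ are exactly the stationary points with $\|\nabla f(W)\|_2\le\lambda$ (Bach, 2008, Section 3.3 and Appendix B).

Suppose that at a stationary point the gradient has the form

$$\nabla f(W)=\Sigma_xW\Sigma_y-L-E,\qquad \operatorname{rank}L\le r. \tag{3}$$

Define the $k\times k$ matrices $P=U^\top\Sigma_xU$, $Q=V^\top\Sigma_yV$ and $S=\operatorname{Diag}(s)/\lambda$. Then (2) gives

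$$PSQ+I=\lambda^{-1}U^\top LV+\lambda^{-1}U^\top EV. \tag{4}$$

Our bounds for product designs all come from asking how large $k$ can be in this equation.

## 4. Rank bounds

We first treat the noiseless problem exactly, then compare it with unstructured designs, and then allow perturbations. All proofs are in Appendix C.

### 4.1 The exact worst case

**Theorem 1.** *Let $r\ge1$, $\kappa_x,\kappa_y\ge1$ and $J=J(\kappa_x,\kappa_y)$. Consider $\mathbf f(W)=\frac12|W-\mathbf W|_\Sigma^2$, where $\operatorname{rank}\mathbf W=r$, $\operatorname{cond}\Sigma_x\le\kappa_x$ and $\operatorname{cond}\Sigma_y\le\kappa_y$.*

*(a) For all $p$, $q$ and $\lambda>0$, every stationary point, and in particular the minimizer of $\mathbf f+\lambda\|\cdot\|_*$, has rank at most $rJ$.*

*(b) There is such a problem, with $p=q=rJ$, whose minimizer has rank exactly $rJ$ for all sufficiently small $\lambda$.*

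Taking $j=1$ in Lemma 11 below shows that $J=1$ exactly when $(\sqrt{\kappa_x}-1)(\sqrt{\kappa_y}-1)\le2$. This is the threshold of Strang (1962) for positivity of $PQ+QP$. It can be rewritten as

$$\frac{(\kappa_x-1)(\kappa_y-1)}{4\sqrt{\kappa_x\kappa_y}}\le1 .$$

The left side is the bound on $\|\Lambda\|_2$ that Wielandt's inequality gives in the factored formula of Bach (2008, Section 4.4). The consistency condition thus accounts for the first step of a staircase, and Theorem 1 locates all the other steps.

The same law holds in the asymptotic regime where rank consistency is usually studied.

**Corollary 2.** *Assume (A1) and (A2) for a fixed distribution whose attributes have finite fourth moments, with $\Sigma_x$, $\Sigma_y$ and $\mathbf W$ as in Theorem 1. Let $\zeta_n\to0$, $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. If $m(\kappa_x)m(\kappa_y)\ne2J$, then $\mathbb P(r\le\operatorname{rank}\hat W\le rJ)\to1$. For the matrices of Theorem 1(b), $\mathbb P(\operatorname{rank}\hat W=rJ)\to1$.*

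### 4.2 Unstructured designs

Without the product structure, the answer is linear in the condition number. The following elementary result adapts the usual bound on the number of variables selected by the Lasso (Bickel et al., 2009).

**Proposition 3.** *Let $\kappa>1$. Over all dimensions, all $\lambda>0$, all $\mathbf W$ of rank $r$, and all positive definite operators $\Sigma$ on $\mathbb R^{p\times q}$ with $\operatorname{cond}\Sigma\le\kappa$, the largest rank of the minimizer of $\frac12\langle W-\mathbf W,\Sigma(W-\mathbf W)\rangle+\lambda\|W\|_*$ is the largest integer strictly below $r(\kappa+1)^2/(4\kappa)$.*

The operator $W\mapsto\Sigma_xW\Sigma_y$ has condition number $\kappa_x\kappa_y$. For $r=1$, the two worst cases compare as follows.

| $\kappa_x=\kappa_y$ | $5$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|
| Independent attributes | 1 | 2 | 3 | 5 | 14 |
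| Unstructured, $\kappa=\kappa_x\kappa_y$ | 6 | 25 | 2,500 | 250,000 | $2.5\times10^{11}$ |

### 4.3 Perturbed and singular designs

The next theorem allows the gradient to be perturbed by a fixed fraction of $\lambda$, as it is under the usual choice of the regularization parameter.

**Theorem 4.** *Let $W$ be stationary for $f$. Suppose that (3) holds with $\Sigma_x,\Sigma_y$ positive semidefinite and $\|U^\top EV\|_2\le\lambda/2$. The matrices $\Sigma_x,\Sigma_y,L,E$ may depend on $W$.*

*(a) If $\operatorname{cond}\Sigma_x\le\kappa_x$ and $\operatorname{cond}\Sigma_y\le\kappa_y$, then*

$$\operatorname{rank}W\le r\Big(1+\pi^{-2}\log(4\kappa_x\kappa_y)\,\log\big(12\min\{\kappa_x,\kappa_y\}\big)\Big).$$

*(b) In all cases, with $\Gamma=\|\Sigma_x\|_2\|\Sigma_y\|_2\|W\|_2/\lambda$,*

$$\operatorname{rank}W\le r\log^2(8+16\Gamma).$$

*(c) For every $r$ there are problems with $E=0$ and arbitrarily large $\Gamma$ whose minimizer has rank at least $r\log^2(\Gamma/4)/(8\pi^2)$.*

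For isotropic attributes, the population solution is obtained by soft thresholding and has rank $N(\lambda)$. A two-sided version of this fact holds for all independent attributes, with no model for $z$.

**Corollary 5.** *Let $x$ and $y$ be independent, and let $x,y,z$ have finite second moments. Every minimizer $W$ of $\mathbf f+\lambda\|\cdot\|_*$ satisfies*

$$N(\lambda)\le\operatorname{rank}W\le N(\lambda/2)\,\log^2\Big(8+\frac{4\|\Sigma_x\|_2\|\Sigma_y\|_2\,\mathbb Ez^2}{\lambda^2}\Big).$$

### 4.4 Other losses

Because the matrices in (3) may depend on $W$, Theorem 4 is not tied to the square loss. The following population statement covers the logistic loss.

**Proposition 6.** *Let $\ell(\cdot,z)$ be nonnegative and twice continuously differentiable, with $\ell'$ uniformly bounded, $0\le\ell''\le1$ and $\ell_0=\mathbb E\,\ell(0,z)<\infty$. Let $x$ be centered Gaussian and $y$ square integrable. Suppose that $(y,z)$ is conditionally independent of $x$ given $r$ linear forms in $x$. Then every stationary point of $W\mapsto\mathbb E\,\ell(x^\top Wy,z)$ has rank at most $r\log^2(8+16\,\ell_0\|\Sigma_x\|_2\|\Sigma_y\|_2/\lambda^2)$.*

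## 5. Finite-sample results

No result in this section requires a lower bound on an eigenvalue of $\Sigma_x$ or $\Sigma_y$, or on a singular value of $\mathbf W$. Prediction bounds of order $\lambda R$ are standard (see, e.g., Koltchinskii et al., 2011). The new content is the bound on the rank.

### 5.1 Dimension-free bounds

**Theorem 7.** *Assume (A1), (A2), $\mathbb E\|x\|^4\le1$ and $\mathbb E\|y\|^4\le1$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\lambda\ge12(\sigma+R)\zeta_n/\sqrt\delta$, every solution of (1) satisfies $|\hat W-\mathbf W|_\Sigma^2\le6\lambda R$ and*

$$N(3\lambda/2)\le\operatorname{rank}\hat W\le r\log^2(8+48R/\lambda)\le r\log^2(8+4\sqrt n).$$

### 5.2 High-dimensional attributes

For light-tailed attributes, the parameter $\lambda$ can be taken within logarithmic factors of the noise level.

**Theorem 8.** *Assume (A1) with i.i.d. sampling, and (A2) with i.i.d. noise independent of the attributes. Suppose that $\|\Sigma_x\|_2,\|\Sigma_y\|_2\le1$ and that, for all $u$ and $v$,*

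$$\|u^\top x\|_{\psi_2}\le K_0\|\Sigma_x^{1/2}u\|,\qquad \|v^\top y\|_{\psi_2}\le K_0\|\Sigma_y^{1/2}v\|,\qquad\|\varepsilon\|_{\psi_2}\le K_0\sigma .$$

*Let $d=p+q+\log n\le n$ and $\nu=\sqrt{d/n}\,\log^2n$. There is a constant $c_0$, depending only on $K_0$, such that for each $\lambda\ge c_0(\sigma\nu+R\nu^2)$, with probability at least $1-3/n$, every solution of (1) satisfies*

$$\operatorname{rank}\hat W\le2r\log^2(8+48R/\lambda),\qquad|\hat W-\mathbf W|_\Sigma^2\le c_0\lambda R .$$

The rank bound is again $O(r\log^2n)$. When $\|\mathbf W\|_F=O(\sigma)$, the term $\sigma\nu$ dominates once $n$ exceeds a multiple of $rd\log^4n$. Up to logarithms, this is the number of parameters of a matrix of rank $r$. Theorem 8 thus gives a rank bound for rank-one measurements, as asked by McRae (2024), at the price of logarithmic factors, and it allows arbitrary covariances.

### 5.3 Matrix completion

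Let $(i_t,j_t,z_t)$, $t=1,\dots,n$, be i.i.d., with $\mathbb P(i_t=i,\,j_t=j)=a_ib_j$ for two probability vectors $a$ and $b$. The loss is $f(W)=\frac1{2n}\sum_t(z_t-W_{i_tj_t})^2$, and $\mathbf C_{ij}=a_ib_j\,\mathbb E(z\mid i,j)$.

**Theorem 9.** *Suppose that $|z_t|\le1$ and that all $a_i$ and $b_j$ are at most $\theta$. Let $\alpha,\delta\in(0,1)$. There is an absolute constant $c_0$ such that, if*

$$n\ge c_0\,\alpha^{-4}\theta^{-1}\log\big((p+q)/\delta\big),$$

*then the following holds with probability at least $1-\delta$, for all $\lambda\ge\alpha\theta$. Every stationary point has rank at most $N(\lambda/4)\log^2(8+4/\alpha^2)$, and every minimizer has rank at least $N(5\lambda/4)$.*

Since $\|\mathbf C\|_2\le\theta$, the population solution vanishes for $\lambda\ge\theta$, so $\alpha$ measures how far down the path we go. If $\theta=O(1/p)$, $q=O(p)$ and $\alpha,\delta$ are fixed, then $O(p\log p)$ entries suffice. If the matrix of mean ratings has rank $r$, then $N(\lambda/4)\le r$. There is no incoherence assumption and no lower bound on the sampling probabilities. We do not claim that the power $\alpha^{-4}$ is optimal.

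## 6. Algorithms

Large instances of (1) are usually solved by minimizing

$$f(AB^\top)+\tfrac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big),\qquad A\in\mathbb R^{p\times w},\ B\in\mathbb R^{q\times w}. \tag{5}$$

Rank-deficient second-order critical points of such problems are known to be globally optimal (Burer and Monteiro, 2003; Bach et al., 2008). Theorems 1, 4 and 9 bound the rank of all stationary points, so they guarantee rank deficiency in advance.

**Proposition 10.** *Let $f$ be convex and twice differentiable, and suppose that all its stationary points have rank less than $w$. Then every point where (5) has zero gradient and positive semidefinite Hessian is a global minimum, and $AB^\top$ minimizes $f+\lambda\|\cdot\|_*$.*

In the setting of Theorem 1, the width $rJ+1$ therefore always suffices, while a width below $rJ$ may be unable to represent the solution. In the setting of Theorem 9, any width above $N(\lambda/4)\log^2(8+4/\alpha^2)$ suffices.

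By comparison, for a general loss with condition number $\kappa$, the sharp guarantee needs a width of about $(\kappa-1)^2/4$ times the rank of the solution (Zhang, 2025; McRae and Zhang, 2026). See also McRae (2026) for landscape results with rank-one measurements.

## 7. Conclusion

For independent attributes, the failure of rank consistency costs at most a product of two logarithms, and we have computed the noiseless worst case exactly. Three questions remain. We have not determined the sharp constant when the noise is a fixed fraction of $\lambda$. The completion bound should extend to smaller values of $\lambda$. Finally, it would be useful to know how the worst case moves from Theorem 1 towards Proposition 3 as $x$ and $y$ become dependent.

## Appendix A. Tools from rational approximation

### A.1 Zolotarev's functions

We use the classical solution of Zolotarev's third problem (Akhiezer, 1990, Sections 50–51). The extremal values are also given by Beckermann and Townsend (2017) in Eq. (3.5), Corollary 3.2 and Theorem 3.3. The Möbius change of variables leading to (i) is in the proof of their Corollary 4.2. Their function $\mu$ satisfies $m(\kappa)=\frac2\pi\mu(\kappa^{-1/2})$.

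**Lemma 11 (Zolotarev).** *Let $j\ge1$ be an integer.*

*(i) Let $\kappa>1$, and define $\omega\in(0,1)$ by $m(\kappa)\,m(\omega^{-2})=2j$. There is a real rational function $\rho$ of degree $j$ with $|\rho|\le\omega$ on $[-\kappa,-1]$ and $|\rho|\ge1$ on $[0,\infty]$. It takes the values $\pm\omega$ with alternating signs at $j+1$ points of the first interval, and the values $\pm1$ with alternating signs at $j+1$ points of the second.*

*(ii) For $\gamma>1$ there are $w_1,\dots,w_j\in[1/\gamma,1]$ such that*

$$\max_{w\in[1/\gamma,1]}\ \prod_{l=1}^j\frac{|w-w_l|}{w+w_l}\le2\exp\Big(-\frac{\pi^2j}{2\log(4\gamma)}\Big).$$

For $j=1$, we have $\rho(t)=(t+\sqrt\kappa)/(t-\sqrt\kappa)$ and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

### A.2 Sylvester equations

The next lemma is the argument of Beckermann and Townsend (2017, Theorem 2.1), in the form that we need.

**Lemma 12.** *Let $A,B,X$ be $k\times k$ matrices, with $X$ invertible and $\operatorname{rank}(AX-XB)\le r$. Let $g,h$ be polynomials of degree at most $j$ such that $h(A)$ and $g(B)$ are invertible. If*

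$$\|h(A)^{-1}g(A)\|_2\ \|h(B)g(B)^{-1}\|_2\ \operatorname{cond}X<1,$$

*then $k\le jr$.*

**Proof.** Write $g(s)h(t)-h(s)g(t)=(s-t)\sum_{l=0}^{j-1}s^lc_l(t)$, where the $c_l$ are polynomials. Then

$$g(A)Xh(B)-h(A)Xg(B)=\sum_{l=0}^{j-1}A^l(AX-XB)\,c_l(B)$$

has rank at most $jr$. Hence so does $X-h(A)^{-1}g(A)\,X\,h(B)g(B)^{-1}$. The subtracted term has norm less than $1/\|X^{-1}\|_2$, so this matrix is invertible. ∎

We now show that the bound is attained by a scaled Cauchy matrix. The scaling by Perron vectors follows Bauer (1963).

**Lemma 13.** *Let $j,\kappa,\omega$ be as in Lemma 11(i). Let $\varphi$ be a real Möbius map sending $[-\kappa,-1]$ into $(-\infty,0)$ and $[0,\infty]$ into $(0,\infty)$. There are points $a_0,\dots,a_j\in\varphi([-\kappa,-1])$ and $b_0,\dots,b_j\in\varphi([0,\infty])$, and a real square matrix $X$ of size $j+1$, such that*

$$\|X\|_2\le1,\qquad\|X^{-1}\|_2\le1/\omega,\qquad\operatorname{rank}\big(\operatorname{Diag}(a)X-X\operatorname{Diag}(b)\big)=1 .$$

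**Proof.** Write $\rho\circ\varphi^{-1}=g/h$, with coprime real polynomials of degree at most $j$. Let $a_0<\dots<a_j<0<b_0<\dots<b_j$ be the images of the alternation points.

The polynomial $h$ has no zero on the negative interval, and $g$ has none on the positive interval. Hence the values $g(a_i)$ alternate in sign, as do the values $h(b_l)$. Moreover $|g(a_i)|=\omega|h(a_i)|>0$ and $|g(b_l)|=|h(b_l)|>0$.

Let $Y$ be the matrix that maps the values at $b$ of a polynomial of degree at most $j$ to its values at $a$. By Lagrange interpolation,

$$Y_{il}=\prod_{l'\ne l}\frac{a_i-b_{l'}}{b_l-b_{l'}},\qquad (Y^{-1})_{li}=\prod_{i'\ne i}\frac{b_l-a_{i'}}{a_i-a_{i'}} .$$

These entries have signs $(-1)^l$ and $(-1)^{j-i}$ respectively. Also, $(a_i-b_l)Y_{il}$ is a function of $i$ times a function of $l$. The rank condition therefore holds for $Y$ and for all its diagonal rescalings.

In the rest of this proof, absolute values and operations on vectors are entrywise. Put $u=|h(a)|$ and $v=|h(b)|$. By the sign patterns, there is no cancellation in the sums $Yh(b)=h(a)$ and $Y^{-1}g(a)=g(b)$. Thus

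$$|Y|\,v=u,\qquad|Y^{-1}|\,u=v/\omega .$$

So the positive matrix $|Y^{-1}||Y|$ has Perron eigenvalue $1/\omega$. Let $v'>0$ be a left Perron vector, and put $u'=\omega|Y^{-1}|^\top v'$. Then $|Y|^\top u'=v'$. Define

$$X=\operatorname{Diag}(u'/u)^{1/2}\,Y\operatorname{Diag}(v/v')^{1/2},\qquad\xi=\sqrt{uu'},\qquad\chi=\sqrt{vv'} .$$

The four relations above become

$$|X|\chi=\xi,\qquad|X|^\top\xi=\chi,\qquad|X^{-1}|\xi=\chi/\omega,\qquad|X^{-1}|^\top\chi=\xi/\omega .$$

The Schur test gives both norm bounds. ∎

## Appendix B. Products of three positive definite matrices

**Proposition 14.** *Let $P,S,Q$ be $k\times k$ positive definite matrices with $\operatorname{cond}P\le\kappa_x$ and $\operatorname{cond}Q\le\kappa_y$. Let $J=J(\kappa_x,\kappa_y)$.*

*(a) If $\operatorname{rank}(PSQ+I)\le r$, then $k\le rJ$.*

*(b) For every $r\ge1$ there are such matrices with $k=rJ$ and $\operatorname{rank}(PSQ+I)=r$.*

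*(c) Suppose that $m(\kappa_x)m(\kappa_y)<2J$. There is $\eta=\eta(k,\kappa_x,\kappa_y)>0$ such that, if $\operatorname{rank}(PSQ+I-F)\le r$ for some $F$ with $\|F\|_2\le\eta$, then $k\le rJ$.*

**Proof.** (a) Multiplying $Q$ by a scalar and $S$ by its inverse, we may assume that the spectrum of $Q^{-1}$ lies in $[1,\kappa_y]$. Put $X=P^{1/2}$ and $T=P^{1/2}SP^{1/2}$. Then

$$XT+Q^{-1}X=(PSQ+I)\,Q^{-1}X$$

has rank at most $r$. Let $\tau>0$ be the smallest eigenvalue of $T$, and set

$$A=-\frac{Q^{-1}+\tau I}{1+\tau},\qquad B=\frac{T-\tau I}{1+\tau}.$$

These matrices are symmetric, $B$ is positive semidefinite, and $\operatorname{rank}(AX-XB)\le r$.

If $\kappa_y>1$, take $\kappa=(\kappa_y+\tau)/(1+\tau)$, which lies in $(1,\kappa_y)$. If $\kappa_y=1$, take $\kappa>1$ close to $1$. In both cases the spectrum of $A$ lies in $[-\kappa,-1]$, and $m(\kappa_x)m(\kappa)<2J$.

Lemma 11(i) with $j=J$ then gives $\rho=g/h$ with $\omega^{-2}>\kappa_x$. The product in Lemma 12 is at most $\omega\sqrt{\kappa_x}<1$, so $k\le rJ$.

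(b) By taking direct sums, it suffices to treat $r=1$. If $J=1$, take $P=S=Q=1$. Otherwise put $j=J-1$, so that $m(\kappa_x)m(\kappa_y)>2j$. Choose $\kappa\in(1,\kappa_y)$ with $m(\kappa_x)m(\kappa)\ge2j$. The corresponding $\omega$ satisfies $\omega^{-2}\le\kappa_x$.

Apply Lemma 13 with $\varphi(t)=(t+\tau)/(1+\tau t)$, where $\tau>0$ is small enough that the endpoints of $\varphi([-\kappa,-1])$ are negative with ratio at most $\kappa_y$. Define

$$P=XX^\top,\qquad S=X^{-\top}\operatorname{Diag}(b)X^{-1},\qquad Q=-\operatorname{Diag}(a)^{-1}. \tag{6}$$

These matrices are positive definite of size $J$, with $\operatorname{cond}P\le\omega^{-2}\le\kappa_x$ and $\operatorname{cond}Q\le\kappa_y$. Finally, $PSQ+I=\big(X\operatorname{Diag}(b)-\operatorname{Diag}(a)X\big)X^{-1}Q$ has rank one.

(c) Choose $\kappa>\kappa_y$ with $m(\kappa_x)m(\kappa)<2J$, and repeat the proof of (a) with $B=T$ and $A=-(I-F)Q^{-1}$. For $F=0$, we have $\|\rho(A)\|_2\le\omega<\kappa_x^{-1/2}$. The normalized matrices $Q$ form a compact set. So for all small enough $F$, uniformly in $Q$, the matrix $h(A)$ stays invertible and $\|\rho(A)\|_2<\kappa_x^{-1/2}$. Lemma 12 applies. ∎

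**Proposition 15.** *Let $S$ be positive definite and $P,Q$ positive semidefinite, all of size $k$. Suppose that $\operatorname{rank}(PSQ+I-F)\le r$, where $\|F\|_2\le1/2$.*

*(a) If $\operatorname{cond}P\le\kappa_x$ and $\operatorname{cond}Q\le\kappa_y$, then $k\le r\big(1+\pi^{-2}\log(4\kappa_x\kappa_y)\log(12\min\{\kappa_x,\kappa_y\})\big)$.*

*(b) If $\|P\|_2\|S\|_2\|Q\|_2\le\Gamma$, then $k\le r\log^2(8+16\Gamma)$.*

**Proof.** (a) By transposition we may assume that $\kappa_y\le\kappa_x$. By scaling we may assume that $D=Q^{-1}$ has spectrum in $[1,\kappa_y]$. Put

$$H=D^{1/2}(I-F)D^{1/2},\qquad X=D^{1/2}P^{1/2},\qquad T=P^{1/2}SP^{1/2}.$$

Then $XT+HX=D^{1/2}(PSQ+I-F)DP^{1/2}$ has rank at most $r$, and $\operatorname{cond}X\le\sqrt{\kappa_x\kappa_y}$.

The matrix $H$ need not be normal, so we enclose it in a disc. Let $c$ and $\varrho$ be the midpoint and half-length of the interval $[1/2,\,3\kappa_y/2]$. Let $G$ be obtained by applying the function $t\mapsto|t-c|+t/2$ to the symmetric matrix $D$. This function is at most $\varrho$ on $[1,\kappa_y]$. For unit vectors $u$ and $v$, the Cauchy–Schwarz inequality gives

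$$|u^\top(H-cI)v|\le|u^\top(D-cI)v|+\tfrac12\|D^{1/2}u\|\,\|D^{1/2}v\|\le\sqrt{u^\top Gu}\,\sqrt{v^\top Gv}\le\varrho .$$

Thus $A=(cI-H)/\varrho$ is a contraction. With $B=(cI+T)/\varrho$, we have $\operatorname{rank}(AX-XB)\le r$.

Take $w_1,\dots,w_j$ from Lemma 11(ii) with $\gamma=3\kappa_y$. Put $\beta_l=(1-w_l)/(1+w_l)\in[0,1)$, and

$$g(t)=\prod_l(t-\beta_l),\qquad h(t)=\prod_l(1-\beta_lt).$$

For every vector $v$,

$$\|(A-\beta_lI)v\|^2-\|(I-\beta_lA)v\|^2=(1-\beta_l^2)\big(\|Av\|^2-\|v\|^2\big)\le0 .$$

Each factor $(A-\beta_lI)(I-\beta_lA)^{-1}$ is therefore a contraction, and so is $h(A)^{-1}g(A)$.

Every eigenvalue $t$ of the symmetric matrix $B$ exceeds $c/\varrho$. Hence $w=(t-1)/(t+1)$ lies in $[1/\gamma,1]$, and $(1-\beta_lt)/(t-\beta_l)=(w_l-w)/(w_l+w)$. The product in Lemma 12 is thus at most

$$2\sqrt{\kappa_x\kappa_y}\,\exp\Big(-\frac{\pi^2j}{2\log(12\kappa_y)}\Big).$$

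This is less than $1$ as soon as $j>\pi^{-2}\log(4\kappa_x\kappa_y)\log(12\kappa_y)$. Taking the least such integer $j$ proves (a).

(b) We may assume that $k>r$. The kernel of $(PSQ+I-F)^\top$ has dimension at least $k-r$, and on it $\|QSPv\|=\|(I-F)^\top v\|\ge\|v\|/2$. It follows that $P$ and $Q$ are nonzero, that $2\Gamma\ge1$, and that $P$ has at most $r$ eigenvalues below $\|P\|_2/(2\Gamma)$.

Raise these eigenvalues to $\|P\|_2/(2\Gamma)$. Treat $Q$ in the same way, using the kernel of $PSQ+I-F$. The new matrices have condition numbers at most $2\Gamma$, and the product $PSQ$ has changed by a matrix of rank at most $2r$.

Now apply (a) with $3r$ in place of $r$. With $t=\log(2\Gamma)\ge0$, we get

$$k\le3r\big(1+\pi^{-2}(\log4+2t)(\log12+t)\big)\le r\,(4.1+2t+t^2)\le r(\log8+t)^2=r\log^2(16\Gamma).\qquad∎$$

## Appendix C. Proofs

### C.1 Two standard estimates

Assume (A1) and (A2). Put $M=xy^\top$, $M_i=x_iy_i^\top$, $\Xi=\frac1n\sum_i\varepsilon_iM_i$ and $\Delta=\hat W-\mathbf W$. Define the operators $\hat\Sigma D=\frac1n\sum_i\langle D,M_i\rangle M_i$ and $\Sigma D=\Sigma_xD\Sigma_y$. Then (3) holds at $\hat W$ with $L=\mathbf C$ and

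$$E=\nabla\mathbf f(\hat W)-\nabla f(\hat W)=\Xi-(\hat\Sigma-\Sigma)\Delta. \tag{7}$$

The first estimate is

$$\mathbb E\|\Xi\|_F^2\le\frac{\sigma^2}{n}\,\mathbb E\|M\|_F^2,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\zeta_n^2\ \mathbb E\|M\|_F^4. \tag{8}$$

Both bounds follow by expanding the square. In the second sampling scheme, given the selected pairs, two terms of $\hat\Sigma$ are independent unless they share a copy of $x$ or of $y$. For two distinct pairs this has probability at most $1/n_x+1/n_y$, and each covariance is at most $\mathbb E\|M\|_F^4$.

For the second estimate, compare the criterion (1) at $\hat W$ and at $\mathbf W$. This gives $\frac12\langle\Delta,\hat\Sigma\Delta\rangle+\lambda\|\hat W\|_*\le\lambda R+\|\Xi\|_2(\|\hat W\|_*+R)$. Hence

$$\|\Xi\|_2\le\lambda/2\quad\Longrightarrow\quad\langle\Delta,\hat\Sigma\Delta\rangle+\lambda\|\hat W\|_*\le3\lambda R. \tag{9}$$

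### C.2 Proof of Theorem 1

(a) Equation (4) holds with $E=0$ and $L=\Sigma_x\mathbf W\Sigma_y$. Compression to a subspace does not increase the condition number of a positive definite matrix. Proposition 14(a) applies.

(b) Take $P,S,Q$ of size $k=rJ$ from Proposition 14(b). The matrix $S+P^{-1}Q^{-1}=P^{-1}(PSQ+I)Q^{-1}$ has rank $r$. Write it as $ZO^\top$, where $O\in\mathbb R^{k\times r}$ has orthonormal columns, and let $O_\perp$ complete them to an orthonormal basis. Set

$$\Sigma_x=P,\qquad\Sigma_y=Q,\qquad\mathbf W=OO^\top .$$

We use the first-order expansion of Bach (2008, Section 4.3). If $W_\lambda$ is the minimizer, then $(W_\lambda-\mathbf W)/\lambda$ minimizes the convex function

$$D\mapsto\tfrac12|D|_\Sigma^2+\lambda^{-1}\big(\|\mathbf W+\lambda D\|_*-\|\mathbf W\|_*\big). \tag{10}$$

As $\lambda\to0$, these functions converge pointwise to the strongly convex function

$$\tfrac12|D|_\Sigma^2+\operatorname{tr}O^\top DO+\|O_\perp^\top DO_\perp\|_* ,$$

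so their minimizers converge to its minimizer.

The limit function is at least $\frac12|D|_\Sigma^2+\operatorname{tr}D$, which is minimized at $D_0=-P^{-1}Q^{-1}=S-ZO^\top$. The two functions agree at $D_0$, because $O_\perp^\top D_0O_\perp=O_\perp^\top SO_\perp$ is positive definite. Hence $W_\lambda=OO^\top+\lambda D_0+o(\lambda)$, and

$$\det W_\lambda=\lambda^{k-r}\big(\det(O_\perp^\top SO_\perp)+o(1)\big)\ne0$$

for small $\lambda$. ∎

### C.3 Proof of Corollary 2

By (8), $\hat\Sigma\to\Sigma$ and $\Xi/\lambda_n\to0$ in probability. The matrix $\Delta/\lambda_n$ minimizes (10) with $\frac12|D|_\Sigma^2$ replaced by $\frac12\langle D,\hat\Sigma D\rangle-\langle\Xi,D\rangle/\lambda_n$. These convex functions have the same pointwise limit as (10), in probability. So $\Delta/\lambda_n$ converges in probability to the same matrix as in the noiseless problem. The determinant computation above then proves the second claim.

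For the first claim, $\hat W\to\mathbf W$ in probability gives $\operatorname{rank}\hat W\ge r$ with probability tending to one. By (7), $E/\lambda_n\to0$ in probability. The upper bound follows from (4) and Proposition 14(c), since $k$ takes finitely many values. ∎

### C.4 Proof of Proposition 3

Let the minimizer $W$ have rank $k>r$, and put $D=\mathbf W-W$. Then $\Sigma D=\lambda Z$, where $Z$ is a subgradient of the trace norm at $W$. In particular $\|Z\|_F\ge\sqrt k$. By Mirsky's inequality,

$$\langle D,Z\rangle\le\|\mathbf W\|_*-\|W\|_*<\sum_{i\le r}\big(s_i(\mathbf W)-s_i(W)\big)\le\sqrt r\,\|D\|_F .$$

By Kantorovich's inequality, the cosine of the angle between $D$ and $\Sigma D$ is at least $2\sqrt\kappa/(\kappa+1)$. Hence $k<r(\kappa+1)^2/(4\kappa)$.

Conversely, let $k\ge r$ satisfy this inequality, and let $\mathbf W$ be an orthogonal projector of rank $r$ on $\mathbb R^k$. As $t\downarrow0$, the cosine between $\mathbf W-tI$ and $I$ tends to $\sqrt{r/k}>2\sqrt\kappa/(\kappa+1)$. Kantorovich's bound is attained in dimension two, for every condition number. So for small $t$ there is a positive definite $\Sigma$ with $\operatorname{cond}\Sigma\le\kappa$ and $\Sigma(\mathbf W-tI)=I$. For $\lambda=1$, the minimizer is $tI$. ∎

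### C.5 Proof of Theorem 4 and Corollary 5

Parts (a) and (b) of the theorem follow from (4) and Proposition 15, with $F=U^\top EV/\lambda$.

For (c), let $\kappa$ be large and $j=\lfloor m(\kappa)^2/2\rfloor$, so that $\omega^{-2}\le\kappa$. Apply Lemma 13 with $\varphi(t)=(t+\frac12)/(1+\frac t{2\kappa})$. All $|a_i|$ and $b_l$ then lie in $[\frac12,2\kappa]$. The matrices (6) satisfy $\|P\|_2\le1$, $\|S\|_2\le2\kappa^2$ and $\|Q\|_2\le2$.

Take direct sums of $r$ copies, and set $\Sigma_x=P$, $\Sigma_y=Q$, $\mathbf W=S+P^{-1}Q^{-1}$ and $\lambda=1$. Since $\nabla\mathbf f(S)=-I$, the minimizer is $S$. Its rank is $r(j+1)\ge r\log^2\kappa/(2\pi^2)$, while $\Gamma\le4\kappa^2$. By (b), $\Gamma\to\infty$ as $\kappa\to\infty$. This proves (c).

For the corollary, $\|\Sigma_xW\Sigma_y-\mathbf C\|_2\le\lambda$ gives $N(\lambda)\le\operatorname{rank}W$. Next, with $\hat z=x^\top Wy$, stationarity gives

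$$\lambda\|W\|_*=-\langle\nabla\mathbf f(W),W\rangle=\mathbb E\,(z-\hat z)\hat z\le\tfrac14\mathbb Ez^2. \tag{11}$$

Split the singular value decomposition of $\mathbf C$ as $L+E$, with $\operatorname{rank}L=N(\lambda/2)$ and $\|E\|_2\le\lambda/2$, and apply Theorem 4(b). ∎

### C.6 Proof of Proposition 6

Call the function $f$. Write $x=x_0+x_1$, where $x_0$ is the conditional mean of $x$ given the $r$ linear forms. Then $x_0$ lies in a fixed subspace of dimension at most $r$. The vector $x_1$ is Gaussian with covariance $\Sigma_1\preceq\Sigma_x$, and it is independent of $(x_0,y,z)$.

Gaussian integration by parts in $x_1$ gives

$$\nabla f(W)=\mathbb E[\ell'\,xy^\top]=\Sigma_1W\,\mathbb E[\ell''\,yy^\top]+\mathbb E[\ell'\,x_0y^\top],$$

where the derivatives are evaluated at $(x^\top Wy,z)$. The last term has rank at most $r$, and $0\preceq\mathbb E[\ell''yy^\top]\preceq\Sigma_y$.

At a stationary point, convexity gives $\lambda\|W\|_*=-\langle\nabla f(W),W\rangle\le f(0)-f(W)\le\ell_0$. Theorem 4(b) applies with $E=0$. ∎

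### C.7 Proof of Theorem 7

By (8) and Markov's inequality, with probability at least $1-\delta$,

$$\|\Xi\|_F\le\sigma\zeta_n\sqrt{2/\delta},\qquad\|\hat\Sigma-\Sigma\|_F\le\zeta_n\sqrt{2/\delta}.$$

On this event, (9) gives $\|\hat W\|_*\le3R$ and $\|\Delta\|_*\le4R$. By (7), $\|E\|_2\le(\sigma+4R)\zeta_n\sqrt{2/\delta}\le\lambda/2$. Since $\|\Sigma_x\|_2,\|\Sigma_y\|_2\le1$, Theorem 4(b) applies with $\Gamma\le3R/\lambda\le\sqrt n/4$.

Moreover, $\Sigma_x\hat W\Sigma_y-\mathbf C=\Sigma\Delta=\nabla f(\hat W)+E$ has spectral norm at most $3\lambda/2$. This gives the lower bound on the rank. It also gives $|\Delta|_\Sigma^2=\langle\Delta,\Sigma\Delta\rangle\le6\lambda R$. ∎

### C.8 Proof of Theorem 8

The plan is to show that $U^\top EV$ has few singular values above $\lambda/2$ compared with its own size. Theorem 4 then gives an inequality for the rank in which the extra term can be absorbed.

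Constants $c$ depend only on $K_0$ and may change from line to line. They do not depend on $c_0\ge1$. Put $\varrho=\sqrt{d/n}$. Let $\mathbb E_n$ denote the empirical mean, and let $\eta_i$ be independent random signs.

Write $\|\cdot\|_{(n)}$ for the $L^{\log n}$ norm. By Markov's inequality, a random variable exceeds $e^2$ times this norm with probability at most $n^{-2}$. The symmetrization and contraction inequalities hold for this norm (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12).

*Step 1: linear forms.* Put $w_D=x^\top Dy$. For $t\ge2$, conditioning on $y$ and then using Minkowski's inequality gives

$$\|w_D\|_{L^t}\le c\sqrt t\,\big\|\,\|\Sigma_x^{1/2}Dy\|\,\big\|_{L^t}\le ct\,|D|_\Sigma .$$

Thus $\|w_D\|_{\psi_1}\le c|D|_\Sigma$. Since $\mathbb Ew_D^2=|D|_\Sigma^2$, Hölder's inequality also gives $|D|_\Sigma\le c\,\mathbb E|w_D|$.

Let $\tilde x$ and $\tilde y$ be the attributes whitened on the ranges of $\Sigma_x$ and $\Sigma_y$. With an independent random sign on each block, $(\pm\tilde x,\pm\tilde y)$ is a centered isotropic sub-Gaussian vector. Its sample covariance is within $c\max\{u,u^2\}$ of the identity with probability at least $1-2e^{-t}$, where $u=\sqrt{(p+q+t)/n}$ (Vershynin, 2018, Theorem 4.6.1).

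The off-diagonal block gives $\big\|\,\|\mathbb E_n\eta\,\tilde x\tilde y^\top\|_2\big\|_{(n)}\le c\varrho$. By duality, for any set $\mathcal D$ of matrices,

$$\Big\|\sup_{D\in\mathcal D}|\mathbb E_n\eta\,w_D|\Big\|_{(n)}\le c\varrho\,\sup_{D\in\mathcal D}\min\big\{\|D\|_*,\ \sqrt{\operatorname{rank}D}\,|D|_\Sigma\big\}. \tag{12}$$

*Step 2: localization.* Symmetrization, contraction and (12) give

$$\big\|\,\|\Xi\|_2\big\|_{(n)}\le c\varrho\,\big\|\max_i|\varepsilon_i|\big\|_{(n)}\le c\sigma\varrho\sqrt{\log n},\qquad\Big\|\sup_{\|D\|_*\le1}\big|(\mathbb E_n-\mathbb E)|w_D|\big|\Big\|_{(n)}\le c\varrho .$$

For large $c_0$, outside an event of probability $2n^{-2}$, we can therefore use (9), and

$$|\Delta|_\Sigma\le c\big(\mathbb E_n|w_\Delta|+\varrho\|\Delta\|_*\big)\le c\big(\sqrt{\lambda R}+\varrho R\big)\le c_1\sqrt{\lambda R}=:s .$$

The last step uses $\lambda\ge R\varrho^2$, and $c_1$ depends only on $K_0$. Every solution thus lies in the deterministic compact convex set

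$$\mathcal B=\{W:\ \|W\|_*\le3R,\ |W-\mathbf W|_\Sigma\le s\}.$$

This proves the prediction bound.

*Step 3: residuals.* For fixed $W\in\mathcal B$, the residual $e_W=z-x^\top Wy$ satisfies $\|e_W\|_{\psi_1}\le c(\sigma+s)$. Choose $b=c(\sigma+s)\log n$ and $\tau=c\log n$, with $c$ large enough that, for all $W\in\mathcal B$ and $\|D\|_F\le1$,

$$\mathbb P(|e_W|>b)\le n^{-2},\qquad\|(|e_W|-b)_+\|_{L^2}\le b/n,\qquad\mathbb E(|w_D|-\tau)_+\le1/n .$$

We use the classical leave-one-out comparison. Let $W^{(i)}$ be the minimizer over $\mathcal B$, of least Frobenius norm, of the criterion (1) with its $i$-th term deleted. When $\hat W\in\mathcal B$, adding the optimality inequalities for $\hat W$ and $W^{(i)}$ gives

$$|z_i-x_i^\top\hat Wy_i|\le|z_i-x_i^\top W^{(i)}y_i| .$$

The matrix $W^{(i)}$ is independent of the $i$-th observation. Outside a further event of probability $1/n$, all residuals of $\hat W$ are therefore at most $b$ in absolute value.

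*Step 4: uniform deviation.* Let $[\cdot]_b$ denote clipping to $[-b,b]$. For $r<k\le\min\{p,q\}$, define

$$Z_k=\sup\big|\mathbb E_n\big([e_W]_b\,w_D\big)-\mathbb E(e_Ww_D)\big|,$$

where the supremum is over $W\in\mathcal B$ and $\|D\|_F\le1$, both of rank at most $k$. The quantity inside the supremum is at most

$$\big|(\mathbb E_n-\mathbb E)\,[e_W]_b[w_D]_\tau\big|+b\,\big|(\mathbb E_n-\mathbb E)(|w_D|-\tau)_+\big|+3b/n .$$

By (12), the Rademacher suprema of the classes $\{w_D\}$ and $\{e_W\}$ have $\|\cdot\|_{(n)}$ norms at most $c\varrho\sqrt k$ and $c(\sigma+s)\varrho\sqrt k$. For the second class we used $e_W=\varepsilon+w_{\mathbf W-W}$ and $\operatorname{rank}(\mathbf W-W)\le2k$.

The second term is bounded by symmetrization and contraction. For the first, write

$$[e_W]_b[w_D]_\tau=\tfrac14b\tau\big((u+v)^2-(u-v)^2\big),\qquad u=[e_W/b]_1,\quad v=[w_D/\tau]_1 .$$

Symmetrize, and apply contraction first to the square on $[-2,2]$ and then to the clipping. Altogether,

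$$\|Z_k\|_{(n)}\le c\big(\tau(\sigma+s)+b\big)\varrho\sqrt k\le c(\sigma+s)\varrho\sqrt k\,\log n .$$

Outside a further event of probability $1/n$, all the $Z_k$ satisfy this bound, with a larger $c$.

*Step 5: the rank.* Suppose that $\hat W$ has rank $k>r$, with singular vectors $U$ and $V$. By Step 3 and (7), $\|U^\top EV\|_F\le Z_k$. The number $k'$ of singular values of $U^\top EV$ above $\lambda/2$ thus satisfies

$$k'\le\frac{4Z_k^2}{\lambda^2}\le\frac{c\,k\,(\sigma^2+\lambda R)\,\nu^2}{\lambda^2\log^2n}\le\frac{c\,k}{c_0\log^2n}.$$

Move the corresponding part of $E$, which has rank $k'$, into $L$. Theorem 4(b) gives

$$k\le(r+k')\log^2(8+48R/\lambda).$$

Since $R/\lambda\le n$, the squared logarithm is at most $c\log^2n$. For large $c_0$, the term containing $k'$ is therefore at most $k/2$, and the rank bound follows. The excluded events have total probability at most $3/n$. ∎

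### C.9 Proof of Theorem 9

Put $\hat\Pi=\frac1n\sum_te_{i_t}e_{j_t}^\top$ and $\hat C=\frac1n\sum_tz_te_{i_t}e_{j_t}^\top$. Then $\nabla f(W)=\hat\Pi\circ W-\hat C$, where $\circ$ is the entrywise product. Also $\Sigma_xW\Sigma_y=(ab^\top)\circ W$.

In both averages, the centered summands have spectral norm at most $2$ and matrix variance at most $\theta$. Let $l=\log((p+q)/\delta)$. With probability at least $1-\delta/2$, the matrix Bernstein inequality (Tropp, 2012) bounds both deviations by a constant times $\sqrt{\theta l/n}+l/n$. For large $c_0$ this gives

$$\|\hat\Pi-ab^\top\|_2\le\alpha^2\theta/8,\qquad\|\hat C-\mathbf C\|_2\le\alpha^2\theta/8 .$$

By the scalar Bernstein inequality, all empirical row and column frequencies are at most $2\theta$, with probability at least $1-\delta/2$. We work on both events.

Let $W$ be stationary. Put $A=U\operatorname{Diag}(s)^{1/2}$ and $B=V\operatorname{Diag}(s)^{1/2}$, with rows $A_i$ and $B_j$. By (2), $\lambda A=-\nabla f(W)B$. Hence

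$$\lambda\|A_i\|^2=\frac1n\sum_{t:\,i_t=i}(z_t-W_{i_tj_t})\,W_{i_tj_t}\le\frac\theta2 ,$$

because each term of the sum is at most $1/4$. So $\|A_i\|^2\le1/(2\alpha)$, and likewise $\|B_j\|^2\le1/(2\alpha)$.

Schur's bound $\|D\circ(AB^\top)\|_2\le\|D\|_2\max_i\|A_i\|\max_j\|B_j\|$ now gives

$$\|\nabla f(W)-(\Sigma_xW\Sigma_y-\mathbf C)\|_2\le\frac{\alpha\theta}{16}+\frac{\alpha^2\theta}8\le\frac\lambda4 .$$

The empirical version of (11) gives $\lambda\|W\|_*\le1/4$, so that $\Gamma\le1/(4\alpha^2)$. Split $\mathbf C$ at the singular value $\lambda/4$ and apply Theorem 4(b) to get the upper bound.

For a minimizer, we also have $\|\Sigma_xW\Sigma_y-\mathbf C\|_2\le5\lambda/4$, which gives the lower bound. ∎

### C.10 Proof of Proposition 10

Put $G=\nabla f(AB^\top)$. At a critical point, $GB=-\lambda A$ and $G^\top A=-\lambda B$, so $A^\top A=B^\top B$. We can therefore write $A=U\operatorname{Diag}(s)^{1/2}O^\top$ and $B=V\operatorname{Diag}(s)^{1/2}O^\top$, where $U,V,O$ have orthonormal columns and $s>0$. Then $W=AB^\top$ satisfies (2), so its rank is less than $w$.

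Choose a unit vector $o$ with $Ao=Bo=0$. For unit vectors $u$ and $v$, moving to $(A+t\,uo^\top,\ B+t\,vo^\top)$ changes (5) by $t^2(u^\top Gv+\lambda)+o(t^2)$. The second-order condition thus gives $\|G\|_2\le\lambda$, and $W$ minimizes $f+\lambda\|\cdot\|_*$.

Finally, $\frac12(\|A\|_F^2+\|B\|_F^2)\ge\|AB^\top\|_*$ for all factors, with equality here. So $(A,B)$ is a global minimum of (5). ∎
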